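# A SHORT PROOF OF THE BOUNDED DIFFERENCE INEQUALITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of McDiarmid's inequality, with the usual sharp constant, for functions of independent random variables that have bounded differences. Its analytic content is a numerical inequality of Delyon, verified by one differentiation and applied at the midpoint of the range. The proof needs no martingales, change of measure, second derivatives or Taylor expansions. The corresponding martingale inequality and Devroye's variance bound follow in a few more lines.

## 1. Introduction.

McDiarmid (1989) proved that if $X_1,\ldots,X_n$ are independent, and if changing the $i$-th argument of $f$ alters its value by at most $c_i$, then $Y=f(X_1,\ldots,X_n)$ satisfies

$$\mathbb P\{|Y-\mathbb EY|\ge t\}\le 2e^{-2t^2/\sum_{i=1}^n c_i^2}\ ,\quad t>0 .$$

For sums, this is the inequality of Hoeffding (1963). The general statement is Theorem 2 of Devroye (1991), and is the source of that paper's exponential bounds for empirical measures and density estimates.

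The classical proof uses Doob's martingale. Others go through the subadditivity of entropy (see Maurer, 2012) or the coupling method of Marton (1986). The simplest one known to us integrates out one variable at a time (see Tao, 2012, section 2.1) and applies Hoeffding's lemma at each step. The work then lies in the lemma. It is proved by bounding the second derivative of a logarithmic moment generating function, either after a reduction to two-point laws (Hoeffding, 1963) or by a change of measure (Boucheron, Lugosi and Massart, 2013, Lemma 2.2).

In this note, we keep the induction and the final step of Chernoff (1952), and replace the analysis of the generating function by a single expectation of the inequality

$$e^{x-x^2/6}\le 1+x+\frac{x^2}{3}\ ,\quad x\in R . \tag{1}$$

This inequality is due to Delyon (2009, Proposition 12), and its one-line proof is included below. Delyon, and later Bercu and Touati (2019), applied it to variables of mean zero. The closest earlier argument is that of Howard, Ramdas, McAuliffe and Sekhon (2020, Lemma 3), who deduce from it the bound of Azuma (1967) for increments lying in intervals symmetric about zero. For bounded differences, centering at the mean in this way loses a factor of 4 in the exponent.

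Our observation is that nothing is lost if (1) is applied at the midpoint of the range. The linear term no longer has mean zero, but $1+u\le e^u$ puts its mean into the exponent, exactly where it is needed. The same device was used with a different numerical inequality by Howard, Ramdas, McAuliffe and Sekhon (2021) for empirical Bernstein bounds. Also, (1) is the convex dual of the inequality by which Kemperman (1969) proved Pinsker's inequality. Thus the theorems and the ingredients below are known. The contribution is the resulting proof, which we have not seen elsewhere.

Section 2 contains the complete proof. Sections 3 and 4 treat the other two theorems of Devroye (1991).

## 2. McDiarmid's inequality.

THEOREM 1. *(McDiarmid, 1989) Suppose that $X_1,\ldots,X_n$ are independent random elements of a measurable space $A$, and that $f:A^n\to R$ is measurable, with*

$$|f(x)-f(x')|\le c_i\quad\text{whenever $x$ and $x'$ differ only in coordinate $i$},\quad 1\le i\le n. \tag{2}$$

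*Put $Y=f(X_1,\ldots,X_n)$ and $s=\sum_{i=1}^n c_i^2$. Then*

$$\mathbb Ee^{\lambda Y}\le e^{\lambda\mathbb EY+\lambda^2s/8}\ ,\quad \lambda\in R . \tag{3}$$

*If $s>0$ and $t>0$, then each of $\mathbb P\{Y-\mathbb EY\ge t\}$ and $\mathbb P\{Y-\mathbb EY\le -t\}$ is at most $e^{-2t^2/s}$, so that*

$$\mathbb P\{|Y-\mathbb EY|\ge t\}\le 2e^{-2t^2/s}\ .$$

By (2), $f$ is bounded, so all these expectations exist. When $s=0$, $f$ is constant. We first settle the case of one variable.

LEMMA 1. *(Hoeffding, 1963) If $U$ takes its values in an interval of length $c$, then $\mathbb Ee^U\le e^{\mathbb EU+c^2/8}$.*

PROOF. The derivative

$$\frac{d}{dx}\left[\left(1+x+\frac{x^2}{3}\right)e^{x^2/6-x}\right]=\frac{x^3}{9}\,e^{x^2/6-x}$$

has the sign of $x$. The function in brackets is therefore smallest at $x=0$, where it equals one. This proves (1).

Adding a constant to $U$ does not affect the claim, so assume that $|U|\le c/2$. By (1) and $1+u\le e^u$,

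$$\mathbb Ee^{U-c^2/24}\le \mathbb Ee^{U-U^2/6}\le 1+\mathbb EU+\frac{c^2}{12}\le e^{\mathbb EU+c^2/12}\ , \tag{4}$$

and $1/24+1/12=1/8$. □

PROOF OF THEOREM 1. We prove (3) by induction on $n$, the case $n=0$ being trivial. For $x\in A^{n-1}$, let $g(x)=\mathbb Ef(x,X_n)$. Averaging (2) over the last coordinate shows that $g$ satisfies (2) with $c_1,\ldots,c_{n-1}$. For fixed $x$, the variable $\lambda f(x,X_n)$ lies in an interval of length $|\lambda|c_n$. Hence

$$\begin{aligned}
\mathbb Ee^{\lambda Y}&\le e^{\lambda^2c_n^2/8}\,\mathbb Ee^{\lambda g(X_1,\ldots,X_{n-1})}&&\text{(independence, Fubini's theorem and Lemma 1)}\\
&\le e^{\lambda\mathbb EY+\lambda^2s/8}&&\text{(induction, as $\mathbb Eg(X_1,\ldots,X_{n-1})=\mathbb EY$).}
\end{aligned}$$

By Markov's inequality with $\lambda=4t/s$,

$$\mathbb P\{Y-\mathbb EY\ge t\}\le e^{-\lambda t+\lambda^2s/8}=e^{-2t^2/s}\ .$$

For the lower tail, apply this to $-f$. □

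REMARK 1. The constants in (1) need not be guessed. Any inequality $e^{x-ax^2}\le 1+x+bx^2$ with $a,b\ge0$ gives Lemma 1 with $(a+b)c^2/4$ in place of $c^2/8$, so we want $a+b=1/2$. The two sides then differ by $(a-1/6)x^3+O(x^4)$ near zero, which forces $a=1/6$ and $b=1/3$.

REMARK 2. The change of measure proof of Lemma 1 introduces the function $\psi(\lambda)=\log\mathbb Ee^{\lambda U}$ and differentiates twice under the expectation. It then identifies $\psi''$ as a variance under a new law, bounds that variance by $c^2/4$, and recovers $\psi$ by Taylor's theorem. Of these steps, only the centering behind the variance bound remains above. We differentiate one explicit function once, and that function involves neither $c$ nor the law of $U$. The only properties of expectation used in (4) are linearity and monotonicity.

## 3. The extension to martingales.

Since conditional expectations are also linear and monotone, (4) holds for them without change. This yields Theorem 1 of Devroye (1991), without the factor 2 that appears there in the one-sided bounds.

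THEOREM 2. *(Hoeffding, 1963; Azuma, 1967; McDiarmid, 1989) Let $M_0,\ldots,M_n$ be a martingale with respect to $\mathcal F_0\subseteq\cdots\subseteq\mathcal F_n$, where $\mathcal F_0$ is trivial. Suppose that*

$$Z_k\le M_k\le Z_k+c_k\ ,\quad 1\le k\le n,$$

*where $Z_k$ is $\mathcal F_{k-1}$-measurable and the $c_k$ are constants with $s=\sum_{k=1}^nc_k^2>0$. Then for $t>0$, each of $\mathbb P\{M_n-\mathbb EM_n\ge t\}$ and $\mathbb P\{M_n-\mathbb EM_n\le -t\}$ is at most $e^{-2t^2/s}$.*

PROOF. For real $\lambda$, put $U=\lambda(M_k-Z_k-c_k/2)$, so that $|U|\le|\lambda|c_k/2$. Reading (4) conditionally on $\mathcal F_{k-1}$ gives

$$\mathbb E\{e^U\mid\mathcal F_{k-1}\}\le e^{\mathbb E\{U\mid\mathcal F_{k-1}\}+\lambda^2c_k^2/8}\ .$$

Multiply by the $\mathcal F_{k-1}$-measurable factor $e^{\lambda(Z_k+c_k/2)}$ and take expectations to get

$$\mathbb Ee^{\lambda M_k}\le e^{\lambda^2c_k^2/8}\,\mathbb Ee^{\lambda M_{k-1}}\ .$$

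As $M_0=\mathbb EM_n$, iteration gives (3) with $Y=M_n$. The two tail bounds follow from Markov's inequality with $\lambda=\pm4t/s$. □

## 4. The inequality for the variance.

The remaining result, Theorem 3 of Devroye (1991), follows from (3) by the standard comparison of second order terms.

THEOREM 3. *(Devroye, 1991) Under the assumptions of Theorem 1,*

$$\mathbb V\{Y\}\le\frac14\sum_{i=1}^nc_i^2\ .$$

PROOF. Since $Y$ is bounded, (3) shows that as $\lambda\to0$,

$$1+\frac{\lambda^2}{2}\mathbb V\{Y\}+O(|\lambda|^3)=\mathbb Ee^{\lambda(Y-\mathbb EY)}\le 1+\frac{\lambda^2s}{8}+O(\lambda^4)\ .$$

Subtract one, divide by $\lambda^2/2$, and pass to the limit. □

REMARK 3. Equality holds in Theorem 3 for $Y=\sum_{i=1}^nc_iX_i$ with independent Bernoulli $(1/2)$ variables $X_i$. Hence the constant $1/8$ in (3) cannot be reduced.

## 5. References.

K. Azuma, "Weighted sums of certain dependent random variables," *Tohoku Mathematical Journal*, vol. 19, pp. 357–367, 1967.

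B. Bercu and T. Touati, "New insights on concentration inequalities for self-normalized martingales," *Electronic Communications in Probability*, vol. 24, 2019. arXiv:1810.10590.

S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, Oxford, 2013.

H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Annals of Mathematical Statistics*, vol. 23, pp. 493–507, 1952.

B. Delyon, "Exponential inequalities for sums of weakly dependent variables," *Electronic Journal of Probability*, vol. 14, pp. 752–779, 2009.

L. Devroye, "Exponential inequalities in nonparametric estimation," in: *Nonparametric Functional Estimation and Related Topics*, (edited by G. Roussas), pp. 31–44, Kluwer, Dordrecht, 1991.

W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

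S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform Chernoff bounds via nonnegative supermartingales," *Probability Surveys*, vol. 17, pp. 257–317, 2020.

S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform, nonparametric, nonasymptotic confidence sequences," *Annals of Statistics*, vol. 49, pp. 1055–1080, 2021.

J. H. B. Kemperman, "On the optimum rate of transmitting information," *Annals of Mathematical Statistics*, vol. 40, pp. 2156–2177, 1969.

K. Marton, "A simple proof of the blowing-up lemma," *IEEE Transactions on Information Theory*, vol. 32, pp. 445–446, 1986.

A. Maurer, "Thermodynamics and concentration," *Bernoulli*, vol. 18, pp. 434–454, 2012.

C. McDiarmid, "On the method of bounded differences," in: *Surveys in Combinatorics, 1989*, (edited by J. Siemons), pp. 148–188, Cambridge University Press, Cambridge, 1989.

T. Tao, *Topics in Random Matrix Theory*, American Mathematical Society, Providence, RI, 2012.
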